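# On robotic manipulators with degenerating inertial parameters: Exact conditions for boundedness of the mass matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaufmann and Reger proved that the mass matrix of a manipulator with time-dependent inertial parameters has finite, positive uniform bounds if the stacked Jacobian is normal and bounded and the parameters are upper bounded and uniformly physically consistent. We replace this sufficient condition by a necessary and sufficient one. It applies to all open kinematic trees with revolute and prismatic joints of unrestricted range and assumes only positive semidefinite pseudo-inertias. With one body per joint, normality is automatic, and one scalar condition per body yields a positive lower bound. If every prismatic axis is parallel to all preceding revolute axes, the traces of the mass matrix at any two configurations differ at most by the optimal factor $\cot^2(\pi/4r)$, where $r$ is the largest number of revolute joints in series. A single linear function of the parameters then decides whether an upper bound exists. The exact condition takes an explicit form for bodies whose shapes do not degenerate and for revolute joints with parallel axes. In general, deciding it is coNP-hard, already for revolute chains with unit masses.

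## 1 Introduction

Passivity-based adaptive controllers such as [1] are analyzed with Lyapunov functions built from the mass matrix $M(q,\Theta)$. When the inertial parameters $\Theta$ depend on time, because the robot is being loaded or because they are estimates [2], the analysis needs constants $0<\alpha_1\le\alpha_2<\infty$ with

$$\alpha_1\mathrm I_n\preceq M(q,\Theta(t))\preceq\alpha_2\mathrm I_n\qquad\text{for all }q\in\mathbb R^n,\ t\ge0.\tag{1}$$

For constant parameters, Ghorbel, Srinivasan and Spong [3] characterized the serial robots with revolute and prismatic joints that admit such bounds. Kaufmann and Reger [4] treated time-dependent parameters. Let $\mathcal J(q)$ be the stacked Jacobian of the body twists, written $\mathcal Q(q)J(q)$ in [4], and let $f_l(t)$ be the $4\times4$ pseudo-inertia of body $l$. Their main result on the mass matrix ([4], Theorems 2 and 3, Corollary 1) gives (1) under four hypotheses:

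- *normality*: $\inf_q\lambda_{\min}(\mathcal J^\top\mathcal J)>0$;
- *bounded kinematics*: $\sup_q\|\mathcal J\|<\infty$;
- *uniform physical consistency*: $\inf_t\lambda_{\min}(f_l(t))>0$ for all $l$;
- *upper boundedness*: $\sup_t\lambda_{\max}(f_l(t))<\infty$ for all $l$.

The last two hypotheses are not necessary. A link may thin out to a rod or a point without harming (1), and mass placed on a revolute base axis does not enter $M$ at all. This leaves open which parameter trajectories admit (1).

### 1.1 Contribution and outline

We answer this question for open trees with revolute and prismatic joints and $f_l(t)\succeq0$. Sections 2 and 3 set up the model.

Section 4.1 first shows that normality always holds when each joint is followed by one body (Lemma 3). It then weakens uniform physical consistency to one scalar condition per body (Theorem 1). For the layouts of [3], a sharp trace inequality reduces the upper bound to a single configuration (Theorem 2). Our main result, Theorem 3, characterizes (1) exactly. If (1) is also required of the partial robots formed by the first $l$ bodies, the condition on the parameters reduces to $n+1$ linear inequalities (Corollary 1).

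Section 4.2 determines the optimal lower bound up to constant factors in two cases: bounded layouts with nondegenerate shapes (Corollary 2) and revolute joints with parallel axes (Theorem 4). It also shows that one nonparallel joint makes the decision problem coNP-hard. For bounded layouts and normalized polytopes of parameters, the optimal constants can still be approximated in time polynomial in the inverse accuracy (Theorem 5).

Section 4.3 treats other terms of the dynamics, and Section 5 concludes.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathrm I_p$ for the identity and $e_i$ for the standard unit vectors. Let $\mathcal S(x)y=x\times y$. A twist $V=(v,\omega)\in\mathbb R^6$ has the matrix form
$$\hat V=\begin{pmatrix}\mathcal S(\omega)&v\\0&0\end{pmatrix}\in\mathbb R^{4\times4}.$$

## 2 Revisiting physical consistency and its boundary

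The parameters $\Phi$ of a body consist of its mass $m$, its first moment $h$ and its inertia matrix $I$. They define
$$f(\Phi)=\begin{pmatrix}\frac12\operatorname{tr}(I)\mathrm I_3-I&h\\h^\top&m\end{pmatrix},\qquad Z(\Phi)=\begin{pmatrix}m\mathrm I_3&-\mathcal S(h)\\-\mathcal S(h)^\top&I\end{pmatrix}.$$
The map $f$ is a linear bijection onto the symmetric $4\times 4$ matrices, and physical consistency is equivalent to $f(\Phi)\succ0$, see [5] and ([4], Theorem 1). We abbreviate $f_l=f(\Phi_l)$ and $Z_l=Z(\Phi_l)$, and we impose only the following standing assumption.

**Assumption 1.** $f_l(t)\succeq0$ for all bodies $l$ and all $t\ge0$.

This admits plates, rods, point masses and massless bodies. A unit point mass at $x$ has $f=(x,1)(x,1)^\top$. Every $f\succeq0$ is a limit of nonnegative combinations of such matrices, by the spectral theorem.

**Lemma 1.** *For all $\Phi$ and $V$,*
$$V^\top Z(\Phi)V=\operatorname{tr}\big(\hat Vf(\Phi)\hat V^\top\big).\tag{2}$$
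*Hence $\mu_-\mathrm I_4\preceq f\preceq\mu_+\mathrm I_4$ with $\mu_\pm\in\mathbb R$ implies*
$$\mu_-(|v|^2+2|\omega|^2)\le V^\top ZV\le\mu_+(|v|^2+2|\omega|^2).$$
*If $f\succeq0$, then $V^\top ZV=0$ if and only if $\hat Vf=0$.*

*Proof.* Both sides of (2) are linear in $\Phi$. For a unit point mass at $x$, both equal $|v+\omega\times x|^2$, and point masses span the parameter space. The other claims follow from (2) and $\operatorname{tr}(\hat V\hat V^\top)=|v|^2+2|\omega|^2$. ∎

## 3 Open kinematic trees

**Model.** The robot has bodies $1,\dots,n$ and a fixed base $0$. Joint $l$ connects body $l$ to its parent $p(l)<l$ and has the coordinate $q_l\in\mathbb R$. Joints with several degrees of freedom are represented by inserting massless bodies.

Let $\pi(l)$ be the set of joints on the path from the base to body $l$, including $l$. The other joints in $\pi(l)$ *precede* $l$. The *subtree* of $k$ consists of all $l$ with $k\in\pi(l)$.

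The frame of body $l$ has its third axis along the axis of joint $l$. Its pose is
$$T_l=T_{p(l)}A_l\exp(q_l\hat S_l),\qquad T_0=\mathrm I_4,$$
where $A_l$ is a constant rigid motion with translation $d_l$. Here $S_l=(0,e_3)$ for a revolute joint and $S_l=(e_3,0)$ for a prismatic one. We use four constants of the layout:

- $D=\max_l|\pi(l)|$;
- $r$, the largest number of revolute joints in any $\pi(l)$, or $1$ if there are none;
- $\Delta$, the largest number of children of a body $l\ge1$;
- $\gamma=1+\max_l|d_l|$.

**Kinematics.** The body twists, defined by $\hat V_l=T_l^{-1}\dot T_l$, satisfy
$$V_l=X_l(q_l)V_{p(l)}+S_l\dot q_l,\qquad V_0=0.\tag{3}$$
If $A_l\exp(q_l\hat S_l)$ has rotation $R$ and translation $d$, then $X_l(q_l)(v,\omega)=(R^\top(v+\omega\times d),R^\top\omega)$. The twists are stacked as $\mathcal J(q)\dot q$, and the mass matrix is given by
$$\dot q^\top M(q,\Theta)\dot q=\sum_{l=1}^nV_l^\top Z_lV_l.$$

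We split (3) so that unbounded prismatic coordinates cause no difficulty.

- For a revolute joint, put $W_l=X_l(q_l)V_{p(l)}$, $B_l=S_l$ and $y_l=\dot q_l$.
- For a prismatic joint, put $W_l=X_l(0)V_{p(l)}$, $B_l=(\mathrm I_3\ \ 0)^\top$ and $y_l=q_l\,\omega_l\times e_3+\dot q_le_3$.

Since $\omega_l\times e_3$ is orthogonal to $e_3$, both cases give
$$V_l=W_l+B_ly_l,\qquad|W_l|\le\gamma|V_{p(l)}|,\qquad\dot q_l=S_l^\top(V_l-W_l),\qquad|\dot q_l|\le|y_l|.\tag{4}$$

The next definition is the condition of [3], stated for trees.

**Definition 1.** The layout is *aligned* if, at $q=0$, each prismatic axis is parallel to the axes of all revolute joints preceding it.

**Lemma 2.** *For an aligned layout, $\mathcal J$ is independent of the prismatic coordinates and is a trigonometric polynomial in the revolute ones.*

*Proof.* Rotations about a common direction preserve that direction, so the parallelism holds for all $q$. Let $z_k$ be the direction of axis $k$ and $o_k$ the origin of frame $k$. Per unit joint velocity, a point $x$ of body $l$ receives the velocity $z_k$ from a prismatic joint $k\in\pi(l)$ and $z_k\times(x-o_k)$ from a revolute one.

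Changing a prismatic coordinate alters no orientation. For revolute $k$, it either leaves $x-o_k$ unchanged or shifts it parallel to $z_k$. This proves the first claim, and the second follows from (3). ∎

## 4 Structural properties

### 4.1 Boundedness of the mass matrix

Put
$$\underline\alpha(t)=\inf_q\lambda_{\min}(M(q,\Theta(t))),\qquad\overline\alpha(t)=\sup_q\lambda_{\max}(M(q,\Theta(t))).$$

**Positive lower uniform bound.** We begin by removing the hypothesis of normality. For aligned serial robots it is implicit in the lower bounds of [3].

**Lemma 3.** *Every layout satisfies $|\dot q|\le(1+\gamma\sqrt\Delta)\,|\mathcal J(q)\dot q|$ for all $q,\dot q$. Thus, if $f_l(t)\succeq\xi\mathrm I_4$ for all $l$ with some $\xi>0$, then $\underline\alpha(t)\ge\xi(1+\gamma\sqrt\Delta)^{-2}$. For serial revolute chains this improves to the optimal bound*
$$\underline\alpha(t)\ge\frac{\xi}{2\cos^2\frac{\pi}{2n+1}}>\frac\xi2 .$$

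*Proof.* By (4), $|\dot q_l|\le|V_l|+\gamma|V_{p(l)}|$. Each moving body is the parent of at most $\Delta$ others. This gives the first claim, and Lemma 1 gives the second.

In a serial revolute chain, $|\dot q_l|\le|\omega_l|+|\omega_{l-1}|$. The $n\times n$ bidiagonal matrix of ones has norm $2\cos\frac\pi{2n+1}$, and Lemma 1 gives $\dot q^\top M\dot q\ge2\xi\sum_l|\omega_l|^2$. Equality is attained for $A_l=\mathrm I_4$ and $f_l=\xi\mathrm I_4$ by angular velocities of alternating sign. ∎

To weaken uniform physical consistency, we attach two scalars to each body:
$$a_l=S_l^\top Z_lS_l,\qquad\kappa_l=\lambda_{\min}\big(B_l^\top Z_l(\mathrm I_6+Z_l)^{-1}B_l\big)\in[0,1).$$
The number $a_l$ is the moment of inertia of body $l$ about its own joint axis, or its mass if the joint is prismatic. The number $\kappa_l$ is a saturated version of it. Indeed, $B_l^\top Z_lB_l$ is $a_l$ times the identity, so
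$$\frac{a_l}{1+\|Z_l\|}\le\kappa_l\le a_l.\tag{5}$$
Moreover, $f_l\succeq\xi\mathrm I_4$ implies $\kappa_l\ge\xi/(1+\xi)$. The hypothesis of the next theorem is therefore implied by uniform physical consistency, and by (5) it also holds for fixed point masses off their joint axes.

**Theorem 1.**

*(a) For any layout, if $\kappa_l(t)\ge\kappa>0$ for all $l$ and $t$, then*
$$\underline\alpha(t)\ge\frac3{4n}\Big(\frac{\kappa}{4\gamma^2}\Big)^D\qquad\text{for all }t\ge0.$$
*The exponent $D$ of $\kappa$ cannot be lowered in general.*

*(b) Suppose that a body has $\inf_t\kappa_l(t)=0$, and that its joint is revolute or its parameters are upper bounded. Then some robot containing this body and joint has $\inf_t\underline\alpha(t)=0$, although all its other bodies have constant, physically consistent parameters.*

*Proof.* Diagonalizing $Z\succeq0$ shows that
$$\min_{W}\big\{|W|^2+(W+Y)^\top Z(W+Y)\big\}=Y^\top Z(\mathrm I_6+Z)^{-1}Y.\tag{6}$$

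(a) Let $E_l=V_l^\top Z_lV_l$. By (4) and (6), $\kappa|y_l|^2\le\gamma^2|V_{p(l)}|^2+E_l$. With $c=2\gamma/\sqrt\kappa\ge2$ and $|V_l|\le|W_l|+|y_l|$, we obtain
$$\max\{|V_l|,|\dot q_l|\}\le c\big(|V_{p(l)}|+\sqrt{E_l}\big).$$
Iterating along $\pi(l)$ and applying the Cauchy–Schwarz inequality yields
$$\dot q_l^2\le\sum_{i=1}^Dc^{2i}\sum_kE_k\le\tfrac43c^{2D}\,\dot q^\top M\dot q.$$
Summation over $l$ proves the bound.

For the exponent, take a straight planar revolute chain with $n\ge2$ and unit links. Place a unit point mass on each link at distance $\varrho\le\frac12$ from its joint. Then $\kappa_l\ge\varrho^2/4$ by (5) and Lemma 1. Choose the scalar angular velocities $\omega_1=1$ and $\omega_l=-\varrho^{-1}\sum_{k<l}\omega_k$ for $l\ge2$. Only the first mass moves, so $\dot q^\top M\dot q=\varrho^2$. On the other hand,
$$\sqrt n\,|\dot q|\ge|\omega_n|=\varrho^{-1}(\varrho^{-1}-1)^{n-2}.$$
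Hence $\underline\alpha\le n4^{n-2}\varrho^{2n}$, and here $D=n$.

(b) If the parameters are upper bounded, then $\inf_ta_l=0$ by (5), and the robot consisting of this body alone suffices.

If the joint is revolute, (6) provides times $t_i$ and twists $W_i\to0$ with $(W_i+S_l)^\top Z_l(t_i)(W_i+S_l)\to0$. Mount the body on a six-joint arm in a configuration where the last link can attain every twist. Three orthogonal prismatic joints followed by three orthogonal revolute joints will do. Choose $\dot q_l=1$ and arm velocities of size $O(|W_i|)$ such that $V_l=W_i+S_l$. Then $|\dot q|\ge1$ and $\dot q^\top M\dot q\to0$. ∎

**Finite upper uniform bound.** The quantity
$$\tau(t)=\operatorname{tr}M(0,\Theta(t))$$
is a linear function of $\Theta(t)$ that involves one configuration only. For aligned layouts it controls all other configurations, with a constant that is independent of masses and link lengths.

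**Theorem 2.**

*(a) For an aligned layout and all $q,q'\in\mathbb R^n$,*
$$\operatorname{tr}M(q',\Theta)\le\cot^2\Big(\frac\pi{4r}\Big)\operatorname{tr}M(q,\Theta).$$
*Consequently,*
$$\frac{\tau(t)}n\le\overline\alpha(t)\le\cot^2\Big(\frac\pi{4r}\Big)\tau(t).$$
*For every $r$, the constant $\cot^2(\pi/4r)$ is optimal in both inequalities in which it appears.*

*(b) If the layout is not aligned and the subtree of each prismatic joint has positive mass at time $t$, then $\overline\alpha(t)=\infty$.*

*Proof.* (a) By linearity and continuity, it suffices to treat a single unit point mass in some body $l$. Joints outside $\pi(l)$ contribute $0$ to the trace, and each prismatic joint in $\pi(l)$ contributes $1$. Number the revolute joints in $\pi(l)$ as $1,\dots,s$ from the base outward, where we may assume $1\le s\le r$. Joint $k$ contributes $\delta_k(q)^2$, where $\delta_k$ is the distance of the point from axis $k$. By Lemma 2, $\delta_k$ depends only on the angles of the joints $k+1,\dots,s$.

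Pass from $q$ to $q'$ by changing the angles in the order $1,\dots,s$. When joint $j$ is turned, the later angles still have their old values. The point is thus at distance $\delta_j(q)$ from axis $j$ and moves by at most $2\delta_j(q)$. The axes $k<j$ stay fixed, and the distances to the axes $k\ge j$ do not change. Therefore,
$$\delta_k(q')\le\delta_k(q)+2\sum_{j>k}\delta_j(q).\tag{7}$$

Put $u_k=\sum_{j\ge k}\delta_j(q)$ and $u_{s+1}=0$. Then $\delta_k(q)=u_k-u_{k+1}$ and $\delta_k(q')\le u_k+u_{k+1}$. With
$$G=u_1^2+2\sum_{k=2}^su_k^2,\qquad H=2\sum_{k<s}u_ku_{k+1},$$
we have $\sum_k\delta_k(q)^2=G-H$ and $\sum_k\delta_k(q')^2\le G+H$.

Let $\vartheta=\pi/(2s)$ and $c_k=\cos((k-1)\vartheta)$. Sum the inequalities
$$2u_ku_{k+1}\le\frac{c_{k+1}}{c_k}u_k^2+\frac{c_k}{c_{k+1}}u_{k+1}^2,\qquad k<s,$$
and use $c_{k-1}+c_{k+1}=2c_k\cos\vartheta$ and $c_{s+1}=0$. This gives $H\le G\cos\vartheta$, with equality for $u_k=c_k$. Hence
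$$G+H\le\frac{1+\cos\vartheta}{1-\cos\vartheta}(G-H)=\cot^2\Big(\frac\pi{4s}\Big)(G-H).$$
Since $1\le\cot(\pi/4s)\le\cot(\pi/4r)$, the trace inequality follows. The bounds on $\overline\alpha$ are immediate from $M\succeq0$.

For optimality, take $s=r=n$ and $\delta_k=c_k-c_{k+1}>0$. Consider the planar chain whose only mass is a unit point mass in the last body. At $q=0$, let the mass be at the origin and joint $k$ at $(-1)^k\delta_ke_1$. The links have lengths $\delta_k+\delta_{k+1}$, so the stretched configuration attains equality in (7). There $M$ has rank one, so its largest eigenvalue equals its trace. Physically consistent parameters approximate this example arbitrarily well.

(b) Let the prismatic axis $j$ be nonparallel at $q=0$ to a preceding revolute axis $k$. Choose a body $l$ of positive mass in the subtree of $j$. As $q_j\to\infty$, the distance $\delta$ of its center of mass from axis $k$ diverges, and $M_{kk}\ge m_l\delta^2$. ∎

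**An equivalence for both bounds.** The parameters may diverge while $M$ stays bounded, so we first remove their invisible part. Put
$$\Gamma_l=\sum_{k\in\pi(l)}\frac{\partial T_l}{\partial q_k}(0)^\top\frac{\partial T_l}{\partial q_k}(0),$$
and let $P_l$ be the orthogonal projector onto the range of $\Gamma_l$. The *reduced pseudo-inertia* of body $l$ is
$$g_l(t)=P_lf_l(t)P_l.$$
Let $\mathcal G$ be the closure of $\{(g_1(t),\dots,g_n(t)):t\ge0\}$. For $g\in\mathcal G$, define cones in $\mathbb R^6$ recursively from the leaves to the base:
$$\mathcal C_l(g)=\Big\{V:\ \hat Vg_l=0,\ \text{ and for each child }j\text{ of }l\text{ there are }\theta,s\in\mathbb R\text{ with }X_j(\theta)V+sS_j\in\mathcal C_j(g)\Big\}.$$
The condition $\hat Vg_l=0$ says that the twist $V$ leaves the mass described by $g_l$ at rest. For a point mass it selects the rotations about lines through the point. For a rod it selects the rotations about the rod. For a plate or a solid it leaves only $V=0$.

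**Theorem 3.** *Consider an open tree with revolute and prismatic joints under Assumption 1. Bounds (1) exist if and only if*

1. *the layout is aligned,*
2. *$\sup_{t\ge0}\tau(t)<\infty$, and*
3. *$S_l\notin\mathcal C_l(g)$ for all $l\in\{1,\dots,n\}$ and all $g\in\mathcal G$.*

*Condition 2 is equivalent to boundedness of all $g_l(\cdot)$.*

*Proof.* We first justify the reduction. With $Y_k=T_k(0)\hat S_kT_k(0)^{-1}$, we have
$$T_l(q)=\Big(\prod_{k\in\pi(l)}\exp(q_kY_k)\Big)T_l(0),$$
where the product is ordered from the base outward. If $\chi\in\ker\Gamma_l$, then $Y_kT_l(0)\chi=0$ for all $k\in\pi(l)$. Thus $T_l(q)\chi$ is constant, and $\hat V_l\chi=0$ for every motion. Hence $\hat V_l=\hat V_lP_l$, and by (2),
$$\dot q^\top M\dot q=\sum_l\operatorname{tr}(\hat V_lg_l\hat V_l^\top).\tag{8}$$
Write $M(q,g)$ for the matrix defined by the right side.

Since $\dot T_l=T_l\hat V_l$ and the last row of $\hat V_l$ vanishes, (2) also gives
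$$\tau=\sum_l\operatorname{tr}(\Gamma_lf_l)=\sum_l\operatorname{tr}(\Gamma_lg_l).$$
Each $\Gamma_l$ is positive definite on the range of $P_l$, and $g_l\succeq0$. So $\tau$ is bounded exactly when all $g_l$ are.

Suppose that (1) holds. Condition 2 is then clear. For a prismatic joint $j$, the entry $M_{jj}\ge\alpha_1$ is the mass of its subtree, so Theorem 2(b) yields condition 1. Conversely, conditions 1 and 2 provide $\alpha_2$ by Theorem 2(a). It remains to show that, under conditions 1 and 2, a positive $\alpha_1$ exists exactly when condition 3 holds.

Under these two conditions, $\mathcal G$ is compact, and by Lemma 2 the configuration may be restricted to a torus. By continuity, a positive $\alpha_1$ exists if and only if $M(q,g)\succ0$ for all $q$ and all $g\in\mathcal G$. By (8) and Lemma 1, this fails if and only if some $g\in\mathcal G$, $q$ and $\dot q\ne0$ satisfy
$$\hat V_jg_j=0\qquad\text{for all }j.\tag{9}$$

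Induction from the leaves, using (3), gives the following description of the cones. A twist $V$ lies in $\mathcal C_l(g)$ if and only if, given $V_l=V$, the positions and velocities of the other joints in the subtree of $l$ can be chosen so that (9) holds throughout that subtree. Here we use that different children have disjoint sets of joint variables.

If (9) holds with $\dot q\ne0$, let $l$ be the least index with $\dot q_l\ne0$ and scale the motion to $\dot q_l=1$. Then $V_l=S_l$, so $S_l\in\mathcal C_l(g)$.

If $S_l\in\mathcal C_l(g)$, put $\dot q_l=1$, keep all joints outside the subtree of $l$ at rest, and choose the remaining variables as in the description above. This motion satisfies (9). ∎

Condition 3 allows one body to compensate for the degeneration of another. If we ask that the bounds survive the removal of distal bodies, all conditions on the parameters become linear.

**Corollary 1.** *The $n$ robots formed by the bodies $1,\dots,l$, for $l=1,\dots,n$, all admit bounds (1) if and only if the layout is aligned and*
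$$\sup_t\tau(t)<\infty,\qquad\inf_ta_l(t)>0\quad(l=1,\dots,n).$$
*The whole robot then satisfies (1) with*
$$\alpha_2=\cot^2\Big(\frac\pi{4r}\Big)\sup_t\tau(t),\qquad\alpha_1=\alpha_2^{1-n}\prod_{l=1}^n\inf_ta_l(t).$$

*Proof.* In the robot formed by bodies $1,\dots,l$, body $l$ is a leaf and $M_{ll}=a_l$. Together with Theorem 3, this proves necessity.

Now let all $a_l>0$. The Cauchy–Schwarz inequality gives $V_l^\top Z_lV_l\ge a_l\,(S_l^\top Z_lV_l/a_l)^2$. By (3), the expression in parentheses equals $\dot q_l$ plus a linear combination of the $\dot q_k$ with $k<l$. Hence $M\succeq L^\top\operatorname{diag}(a_1,\dots,a_n)L$ with a unit lower triangular $L$, and
$$\det M\ge a_1\cdots a_n.\tag{10}$$
Theorem 2(a) provides $\alpha_2$, and $\lambda_{\min}(M)\ge\alpha_2^{1-n}\det M$ provides $\alpha_1$. The partial robots inherit the hypotheses. ∎

With one body per joint, the four hypotheses of [4] imply those of Corollary 1. The converse fails, for example, for any revolute arm whose bodies keep their masses while shrinking to points off their own joint axes.

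### 4.2 Explicit forms of the exact condition and their limits

The counterexample in [4] is a body of fixed shape whose mass vanishes or diverges. For aligned robots made of such bodies, the optimal lower bound can be read off from the masses. Call a set of bodies *mobile* if, for some $q$ and some $\dot q\ne0$, all bodies outside the set have zero twist. This notion depends only on the layout.

**Corollary 2.** *Let the layout be aligned, and let $c\,m_l(t)\mathrm I_4\preceq f_l(t)\preceq C\,m_l(t)\mathrm I_4$ for all $l,t$, with constants $0<c\le C$. Then $\underline\alpha(t)$ lies between two positive constant multiples of*
$$m_*(t)=\min_{\mathcal M\text{ mobile}}\ \max_{l\in\mathcal M}m_l(t).$$
*The multiples depend only on $c$, $C$ and the layout. In a serial chain, every inclusion-minimal mobile set is either $\{n\}$ or a run of at most six consecutive bodies.*

*Proof.* By Lemma 1, $\dot q^\top M\dot q$ lies between $c$ and $2C$ times $\sum_lm_l|V_l|^2$. Fixing one witnessing motion for each mobile set proves the upper estimate.

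The empty set is not mobile, by Lemma 3. Hence $\{l:m_l<m_*\}$ is not mobile, and the sum of $|V_l|^2$ over its complement is positive whenever $\dot q\neq0$. By Lemma 2 and compactness, this sum is at least a positive multiple of $|\dot q|^2$. There are finitely many sets of bodies, so the lower estimate follows.

In a serial chain, $\{n\}$ is mobile. Consider a mobile set without $n$, and let $k,\dots,j$ be the first maximal run of moving bodies in a witnessing motion. Stopping the joints beyond $j+1$ shows that this run is itself mobile. If it has more than six bodies, then $\{k,\dots,k+5\}$ is a smaller mobile set, because the twists of the seven joints $k,\dots,k+6$ are linearly dependent. ∎

For revolute joints with parallel axes, no restriction on shapes is needed. After changing signs and origins of the joint angles and rotating the frames, we may assume that all $A_l$ are translations. Write $x^{\mathrm c}=x_1+\mathrm ix_2$ for $x\in\mathbb R^3$. For $\zeta\in\mathbb C^n$, put $u_l=0$ if $p(l)=0$, and $u_l=u_{p(l)}+\zeta_{p(l)}d_l^{\mathrm c}$ otherwise. The formula
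$$\zeta^*\Lambda(\Theta)\zeta=\sum_l\Big(m_l|u_l|^2+2\operatorname{Re}(\bar u_l\zeta_lh_l^{\mathrm c})+a_l|\zeta_l|^2\Big)$$
defines a Hermitian matrix $\Lambda(\Theta)$ that is linear in $\Theta$ and independent of $q$.

**Theorem 4.** *If all joints are revolute with parallel axes, then*
$$\frac{\lambda_{\min}(\Lambda(\Theta(t)))}{(1+\sqrt\Delta)^2}\le\underline\alpha(t)\le\lambda_{\min}(\Lambda(\Theta(t))).$$
*In particular, a positive lower uniform bound exists if and only if $\Lambda(\Theta(t))\succeq c\,\mathrm I_n$ for some $c>0$ and all $t$.*

*Proof.* Let $\theta_l=\sum_{k\in\pi(l)}q_k$, $\theta_0=0$ and $\zeta_l=\dot\theta_le^{\mathrm i\theta_l}$. The point $x$ of body $l$ has the planar velocity $\mathrm i(u_l+\zeta_lx^{\mathrm c})$. Thus $\dot q^\top M\dot q=\zeta^*\Lambda\zeta$ for point masses, and by linearity for all parameters.

Every $\zeta\in\mathbb C^n$ arises in this way, so $\Lambda\succeq0$. From $\dot q_l=\dot\theta_l-\dot\theta_{p(l)}$ we get $|\dot q|\le(1+\sqrt\Delta)|\zeta|$, which proves the left inequality.

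For the right one, let $\zeta$ be a unit eigenvector for $\lambda_{\min}(\Lambda)$. Realize it with $\dot\theta_l=(-1)^{|\pi(l)|}|\zeta_l|$ and suitable angles $\theta_l$. The alternating signs give $|\dot q_l|\ge|\zeta_l|$, so $|\dot q|\ge1$. ∎

Unless $\mathrm P=\mathrm{NP}$, the exact condition has no polynomial-time test once a single nonparallel joint is added. The proof of the next theorem is given in the Appendix.

**Theorem 5.**

*(a) There is a fixed family of serial revolute chains, one for each $n\ge3$ and with axes $2,\dots,n$ parallel, for which the following problem is coNP-hard. The bodies are homogeneous balls of unit mass and radius $e^{-t}$. Given their rational centers, decide whether bounds (1) exist.*

*(b) Consider an aligned layout with rational data and $|d_l|\le1$. Let each $\Phi_l$ range over a polytope, given by rational vertices that satisfy $0\preceq f\preceq\mathrm I_4$. The largest $\alpha_1\ge0$ and the smallest $\alpha_2$ that are valid for all trajectories in these polytopes can be computed within an additive error $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, one cannot replace $1/\varepsilon$ by $\log(1/\varepsilon)$ for $\alpha_1$.*

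### 4.3 Boundedness of further terms of the dynamics

The equation of motion in [4] also contains $M(q,\dot\Theta)$ and a term built from first derivatives of $\mathcal J$. For $N$ bodies, ([4], Theorem 4) bounds the former with the factor $\sqrt{69N}$. The latter is bounded under a separate hypothesis ([4], Assumption 3) on the skew-symmetric parts of these derivatives.

**Corollary 3.** *For arbitrary kinematics,*
$$\|M(q,\dot\Theta)\|\le2\max_l\|f(\dot\Phi_l)\|\,\|\mathcal J(q)\|^2,$$
*and the factor $2$ is optimal. For trees with revolute and prismatic joints, boundedness of $\mathcal J$ implies boundedness of all its partial derivatives, and hence ([4], Assumption 3).*

*Proof.* Apply Lemma 1 to $\dot\Phi_l$ with $\mu_\pm=\pm\|f(\dot\Phi_l)\|$. Equality holds for one revolute joint with $f(\dot\Phi_1)=\mathrm I_4$.

If $\mathcal J$ is bounded, Theorem 2(b) with $f_l=\mathrm I_4$ shows that the layout is aligned. Lemma 2 then gives the last claim. ∎

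## 5 Conclusion and related work

For open trees with revolute and prismatic joints, Theorem 3 turns the sufficient condition of [4] into an equivalence. An estimator that keeps $f_l\succeq0$ on an aligned robot secures (1) by enforcing the $n+1$ linear inequalities of Corollary 1. It need not keep the pseudo-inertias away from the boundary of the semidefinite cone. Helical joints, closed loops and exact conditions under joint limits are not covered.

Several ingredients have earlier sources. Alignment and its role for constant parameters are due to [3]. The matrices $g_l$ discard parameters that do not affect the dynamics, a subject treated in general in [6]. Inequality (10) also follows from the articulated-body factorization of $M$, see [7]. The estimate $H\le G\cos\vartheta$ is a discrete Wirtinger inequality of the type studied in [8], and complex coordinates for planar linkages are classical. Our hardness proof adapts the ruler-folding idea of [9], and the approximation scheme uses the standard technique of rounding the states of a dynamic program.

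Positive definiteness of $M$ for identified parameters has been examined through base parameters [10] and, recently, through sampled configurations [11]. Theorem 5 shows that an exact test over all configurations is coNP-hard as the number of joints grows.

## Appendix

### Proof of Theorem 5(a)

We reduce from PARTITION, which is NP-complete [12]: given positive integers $w_1,\dots,w_k$, decide whether $\sum_i\pm w_i=0$ for some choice of signs. Put
$$n=k+2,\qquad w=\sum_iw_i,\qquad\eta=\frac1{8w^2}.$$

*Construction.* Let $\Pi$ be a plane fixed in body 1 that contains axis 1. Axes $2,\dots,n$ are perpendicular to $\Pi$. Axis 2 meets axis 1, and consecutive axes among $2,\dots,n$ are at unit distance. This layout depends only on $n$.

All centers lie in $\Pi$. Ball 1 is centered at the intersection of axes 1 and 2. For $1\le i\le k$, use planar coordinates on body $i+1$ in which its two joints are at $(0,0)$ and $(1,0)$, and center the ball at $(\frac12,\frac12\eta w_i)$. The center of ball $n$ is at distance $\eta/2$ from axis $n$.

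Let $M^\infty(q)$ be the mass matrix of unit point masses at these centers. Then
$$\dot q^\top M(q,\Theta(t))\dot q=\dot q^\top M^\infty(q)\dot q+\tfrac25e^{-2t}\sum_l|\omega_l|^2.$$
An upper uniform bound exists by Theorem 2. A positive lower one exists if and only if $\inf_q\lambda_{\min}(M^\infty(q))>0$.

Joint 1 moves the centers perpendicularly to $\Pi$, while the other joints move them within $\Pi$. Hence $M^\infty=\operatorname{diag}(M^\infty_{11},M')$, where $M'$ is the mass matrix of the planar chain of bodies $2,\dots,n$. By (10), $\det M'\ge\eta^24^{-k-1}$. Also $\operatorname{tr}M'\le n^4$, since each center is within distance $n$ of each axis. Therefore,
$$M'\succeq\beta\,\mathrm I_{n-1},\qquad\beta=\eta^2(4n^4)^{-n}.$$

Measure signed heights in $\Pi$ from axis 1. Let $y_i$ be the height of joint $i+2$, and let $\theta_i$ be the angle of body $i+1$ to axis 1. The angles $\theta_1,\dots,\theta_{k+1}$ are arbitrary, with $y_0=0$ and $y_i-y_{i-1}=\sin\theta_i$. The centers of bodies $2,\dots,n$ have the heights
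$$b_i=\tfrac12\big(y_{i-1}+y_i+\eta w_i\cos\theta_i\big)\quad(i\le k),\qquad b_{k+1}=y_k+\tfrac12\eta\sin\theta_{k+1},$$
and $M^\infty_{11}=\sum_ib_i^2$. Telescoping gives
$$(-1)^jy_j=\sum_{i\le j}(-1)^i\big(2b_i-\eta w_i\cos\theta_i\big),\qquad j\le k.\tag{11}$$

Suppose that $|b_i|\le\eta/(16k)$ for all $i\le k$. Then (11) gives $|y_j|\le2\eta w$, so $|\sin\theta_i|\le4\eta w\le\frac12$. With $\sigma_i=\operatorname{sign}\cos\theta_i$, we get $|\cos\theta_i-\sigma_i|\le\sin^2\theta_i\le16\eta^2w^2$. Since $16\eta^2w^3\le\frac14$, (11) yields
$$\Big|\,|y_k|-\eta\big|\textstyle\sum_i(-1)^i\sigma_iw_i\big|\,\Big|\le2\sum_{i\le k}|b_i|+\dfrac\eta4.\tag{12}$$

*A partition exists.* Choose signs $\sigma_i$ with $\sum_i(-1)^i\sigma_iw_i=0$. We solve $b_i=0$ successively for $i=1,\dots,k$. If $b_1=\dots=b_{i-1}=0$, then $|y_{i-1}|\le\eta w\le\frac18$ by (11). At $\theta_i=\pm\pi/2$ we have $b_i=y_{i-1}\pm\frac12$. So $b_i$ has a zero on the open half circle where $\operatorname{sign}\cos\theta_i=\sigma_i$.

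By (12), the resulting configuration has $|y_k|\le\eta/4$, so $b_{k+1}=0$ is solvable as well. Thus $M^\infty$ is singular at some configuration.

*No partition exists.* Suppose that $|b_i|\le\eta/(16k)$ for all $i\le k+1$. Then $|y_k|\le\frac\eta2+\frac\eta{16}$. The signed sum in (12) is a nonzero integer, so
$$\eta\le\frac\eta2+\frac\eta{16}+\frac\eta8+\frac\eta4<\eta,$$
a contradiction. Hence $M^\infty_{11}\ge\eta^2/(16k)^2\ge\beta$, and $M^\infty(q)\succeq\beta\,\mathrm I_n$ for all $q$.

Bounds (1) therefore exist exactly when there is no partition. ∎

### Proof of Theorem 5(b)

Let $\varphi_l(V)$ be the minimum of $V^\top ZV$ over the vertices of the $l$th polytope. By linearity in the parameters, the optimal $\alpha_1$ is the minimum of $\sum_l\varphi_l(V_l)$ over all $q$ and all $|\dot q|=1$. For $\alpha_2$, replace every minimum by a maximum in this proof.

By Lemma 2, we may set the prismatic coordinates to zero. Every product of matrices $X_l$ along a path then has norm at most $1+n$. For $|\dot q|\le2$, the twists and their derivatives with respect to $\dot q$ and the joint angles are therefore bounded by a polynomial in $n$. Since $0\preceq Z\preceq2\mathrm I_6$ at each vertex, $\varphi_l$ has Lipschitz constant $4R$ on the ball of radius $R$.

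Choose $\delta\le n^{-1/2}$ with $1/\delta\in\mathbb N$, and discretize as follows.

- Restrict $\dot q$ to the points of $\delta\mathbb Z^n$ with $\big||\dot q|^2-1\big|\le3\sqrt n\,\delta$. Every unit vector is within $\sqrt n\,\delta$ of such a point. Every such point has norm at most $2$ and is within $3\sqrt n\,\delta$ of a unit vector.
- Restrict each revolute angle to a $\delta$-dense set of $O(1/\delta)$ angles whose sines and cosines are rational with $O(\log(1/\delta))$ bits.
- Round each step of (3) to $\delta\mathbb Z^6$. The accumulated error in each twist is at most $2n(1+n)\delta$.

The discrete minimum differs from the true one by at most $\delta$ times a fixed polynomial in $n$. So an error $\varepsilon$ is achieved with $1/\delta$ polynomial in $n$ and $1/\varepsilon$.

We compute the discrete minimum exactly, from the leaves to the base. For each $l$, form a table indexed by the rounded twist of the parent, within the polynomial bound above, and by an integer $0\le\nu\le4/\delta^2$. It stores the least value of $\sum_j\varphi_j(V_j)$ over the subtree of $l$, subject to $\sum_j\dot q_j^2=\nu\delta^2$ on that subtree.

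An entry is obtained by trying all discrete pairs $(q_l,\dot q_l)$ and discarding twists beyond the bound. The tables of the children are merged one at a time by minimizing over the splitting of $\nu$. The children of the base are merged in the same way, with parent twist $0$, and the result is minimized over the admissible $\nu$. Twists have dimension six, so all tables and all steps have size polynomial in the input size and $1/\delta$.

Finally, take the point masses from part (a) and halve them, so that $0\preceq f_l\preceq\mathrm I_4$. The optimal $\alpha_1$ is $0$ if a partition exists and at least $\beta/2$ otherwise. Since $\log(1/\beta)$ is polynomial in the size of the instance, an algorithm polynomial in the input size and $\log(1/\varepsilon)$ would decide PARTITION in polynomial time. ∎
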